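# Cache-Enabled Broadcast Packet Erasure Channels with Few Rounds of State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a server that delivers distinct large files to $K$ users over a broadcast channel with i.i.d. packet erasures of probability $\delta\in(0,1)$. Each user has cached a fraction $p<1$ of every file by the decentralized or centralized placement of Maddah-Ali and Niesen. Ghorbel, Kobayashi and Yang found the optimal delivery time when the channel state is fed back after every slot. We ask what happens when the server may collect feedback only $r$ times. We prove that their optimum requires exactly $K-1$ rounds of feedback under decentralized placement, and exactly $K-1-Kp$ under centralized placement with $Kp$ an integer. With fewer rounds, the loss has exact order $\delta^{(r+1)(r+2)/2}$ as $\delta\to0$ for fixed $K$ and $p$. Under decentralized placement, we determine the optimal delivery time within a factor of 4 for all $K$, $p$, $\delta$ and $r$. These converses hold for arbitrary delivery codes. For linear codes we also find the leading constant when erasures are frequent. For example, without caches and for fixed $r$, the optimal linear delivery time is asymptotic to $(r+1)K^{1/(r+1)}/(1-\delta)$ as $K\to\infty$ with $(1-\delta)K^{r/(r+1)}\to0$.

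## I. Introduction

A broadcast packet can serve several users at once if each of them already knows what the others want. Coded caching creates such side information before the requests arrive [1], [2]. State feedback lets the server create it during delivery, out of packets overheard by unintended users [3], [4]. Ghorbel, Kobayashi and Yang [5], [6] combined the two mechanisms in the broadcast packet erasure channel (BPEC). They treat cache placement as phase 0 of the $K$-phase algorithm of Gatzianas, Georgiadis and Tassiulas (the GGT algorithm), and they compare feedback after every slot with no feedback at all.

If placement is a phase of the algorithm, how many of the other phases can it replace? More basically, does an optimal code need those phases at all? To pose the question for arbitrary codes, we let the server collect the past channel states only $r$ times, at moments of its choice. We keep the setting of [5], with i.i.d. erasures, equal caches and distinct requests. Our contributions are the following.

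1. Under decentralized placement, a point on the outer boundary of the rate region of [5] is achievable with $r$ rounds if and only if at most $r+1$ users have positive rate. Decentralized caches therefore save no round, whatever their size. For equal file sizes, centralized caches save one round for each copy of the library that they jointly hold.
2. For equal file sizes, we determine the loss from having too few rounds up to a factor depending only on $K$ and $r$, and exactly for $K\le3$.
3. Under decentralized placement, we determine the delivery time within a factor of 4 for all parameters. For one round, we determine it up to a vanishing additive term as $K\to\infty$ and the cached fraction tends to zero.
4. For linear codes, we identify the leading constant in the regime of many users, small caches and frequent erasures.

The closest earlier statement that we know is due to Wang [3, Sec. II-D of the conference version]. He shows by an example that a particular two-phase approach is suboptimal for $K>2$, and anticipates that optimal policies have more phases. His argument concerns that family of schemes only. On the achievability side, coding within phases was used to reduce feedback in [9]. It was observed in [5], and in [8] for the multi-antenna scheme of [7], that centralized placement allows the first phases to be skipped. Other works, such as [10] and [11], limit the fraction of channel states known to the transmitter. To our knowledge, no earlier converse depends on the number of feedback rounds, even without caches.

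Section II gives the model and the results. Sections III and IV prove the converses for arbitrary codes and the achievability. Section V gives examples, Section VI concludes, and the Appendix proves the converse for linear codes. We write $[k]=\{1,\dots,k\}$, $X_{\mathcal J}=\{X_j\}_{j\in\mathcal J}$ and $x^+=\max(x,0)$. Entropies and rates are measured in packets.

## II. System Model and Main Results

### A. System model and definitions

A server holds $N\ge K$ independent files. File $W_i$ consists of $F_i$ independent uniform packets in a fixed finite field $\mathbb F_q$. The requests are distinct, and we label the files so that user $k$ requests $W_k$. The server sends one packet per slot. It is erased with probability $\delta\in(0,1)$, independently across users and slots. The *state* of a slot is the set of users that receive it. We put $\bar\delta=1-\delta$ and

$$
w_k=\frac1{1-\delta^k}\quad(k\ge1),\qquad 
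\sigma_k=1-\frac{w_k}{w_{k-1}}=\delta^{k-1}\bar\delta\,w_k\quad(k\ge2).
$$

A scheme with *$r$ rounds of feedback* divides its $n$ slots into $r+1$ consecutive, possibly empty, *phases*. After each of the first $r$ phases, the server learns all past states without error. Formally, let $\Omega_0$ be the placement pattern, which says who caches which packets and is known to everyone. Let $\Omega_s$ consist of $\Omega_0$ and the states of phases $1,\dots,s$. Let $Z_k^{(s)}$ consist of the cache of user $k$ and its channel outputs in these phases. A scheme has three components.

- The length $n_s$ of phase $s$ is a function of $\Omega_{s-1}$, with $\sum_s n_s=n$.
- The inputs of phase $s$ are arbitrary functions of $(W_{[K]},\Omega_{s-1})$.
- User $k$ estimates $W_k$ from $(Z_k^{(r+1)},\Omega_{r+1})$.

As in [5], the receivers thus know all states when they decode. A scheme is *linear* if, given $\Omega_{s-1}$, the inputs of phase $s$ are linear functions of the files over a fixed subfield of $\mathbb F_q$.

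A tuple $(R_1,\dots,R_K)$ is *achievable with $r$ rounds* if there are such schemes with $n\to\infty$, $F_k/n\to R_k$ and vanishing error probability. For equal file sizes $F\to\infty$, the *delivery time* $T_r$ is the infimum of $\lim n/F$ over sequences of schemes with vanishing error probability. Restricting to linear schemes defines $T_r^{\rm lin}$.

### B. Cache placement

Each user stores a fraction $p=M/N\in[0,1)$ of every file, and we put $\bar p=1-p$. In *decentralized placement* [2], the users choose their packets independently and uniformly at random. In *centralized placement* [1], $b=Kp$ is an integer and each file is split equally among the $b$-subsets of users.

Let $a_k$ be the limiting fraction of a file that is absent from $k$ given caches. Let $\mu_j$ be the limiting fraction that is absent from a given cache and present in exactly $j-1$ others. Then

$$
\begin{aligned}
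&\text{decentralized:}&&a_k=\bar p^{\,k},&&\mu_j=\tbinom{K-1}{j-1}p^{j-1}\bar p^{\,K-j+1};\\
&\text{centralized:}&&a_k=\tbinom{K-k}{b}\big/\tbinom Kb,&&\mu_j=\bar p\cdot\mathbf 1\{j=b+1\}.
\end{aligned}
$$

The delivery time over a perfect link is $\Lambda=\sum_{k=1}^Ka_k=\sum_{j=1}^K\mu_jK/j$.

### C. Main results

With feedback after every slot, the rate region under decentralized placement is [5, Theorem 1]

$$
\sum_{k=1}^K w_k\,\bar p^{\,k}R_{\pi_k}\le1\quad\text{for all permutations }\pi. \tag{1}
$$

For either placement, the delivery times with feedback after every slot and with no feedback are [5], [6]

$$
T_\infty=\sum_{k=1}^Kw_ka_k,\qquad T_0=\frac{\Lambda}{\bar\delta}.
$$

**Theorem 1.** *Under decentralized placement, suppose that $(R_1,\dots,R_K)$ satisfies (1), with equality for some $\pi$. It is achievable with $r$ rounds if and only if at most $r+1$ of its coordinates are positive.*

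The next result measures the loss at the symmetric point.

**Theorem 2.** *Under either placement, $T_r=T_\infty$ for $r\ge K-1$. For $0\le r\le K-2$,*

$$
\Delta_r\le T_r-T_\infty\le(2K-2r-3)\frac{(K-2)!}{(K-2-r)!}\,\Delta_r,
\qquad
\Delta_r=\frac{a_{r+2}}{\bar\delta}\prod_{l=2}^{r+2}\sigma_l .
$$

Since $\Delta_r=0$ exactly when $a_{r+2}=0$, we obtain the following.

**Corollary 1.** *The least $r$ with $T_r=T_\infty$ is $K-1$ under decentralized placement and $K-1-b$ under centralized placement. For $K=3$, both placements give $T_1=T_\infty+\delta(w_2-w_3)a_3$.*

Thus $T_r$ is known for every $r$ when $K\le3$. For fixed $K$ and $p$, a nonzero loss has exact order $\delta^{(r+1)(r+2)/2}$ as $\delta\to0$, because $\sigma_l\sim\delta^{l-1}$. The ratio between the bounds in Theorem 2 grows with $K$. The next result is uniform in all parameters.

**Theorem 3.** *Under decentralized placement, let $\kappa=\Lambda/\bar p=\sum_{i=0}^{K-1}\bar p^{\,i}$ and*

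$$
\bar T_r=\Lambda+\frac{\bar p}{\bar\delta}\min_{j\in[r+1]}j\,\kappa^{1/j}.
$$

*Then $\bar T_r/4\le T_r\le\bar T_r$ for all $K$, $p$, $\delta$ and $r$.*

Here $\kappa$ is of order $\min(K,1/p)$. The function $j\kappa^{1/j}$ increases for $j\ge\ln\kappa$, so $\lfloor\ln\kappa\rfloor$ rounds always give $T_r\le4T_\infty$. When $\bar\delta\le1/\kappa$, the second term of $\bar T_r$ dominates, and staying within any fixed factor of $T_\infty$ requires $\Omega(\ln\kappa)$ rounds as $\kappa\to\infty$.

Theorem 3 is informative for $\delta$ near 1, since $T_0\le T_\infty/\bar\delta$ always holds. For fixed $\delta$, the value of a single round can be found more precisely.

**Theorem 4.** *Under decentralized placement, fix $\delta$ and let $K\to\infty$ and $p\to0$. Then $T_1-\Lambda\to\delta/\bar\delta^{\,2}$.*

In the same limit, $T_0-\Lambda\to\infty$ and $T_\infty-\Lambda\to\sum_{k\ge1}\delta^k/(1-\delta^k)$.

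**Theorem 5.** *Under either placement, let $B_r=(r+1)\sum_{j=1}^K\mu_j(K/j)^{1/(r+1)}$. Then*

$$
\frac{B_r-6(r+1)\sqrt{B_r}}{\bar\delta}\le T_r^{\rm lin}\le\Lambda+\frac{B_r}{\bar\delta}.
$$

For fixed $r$, it follows that $T_r^{\rm lin}\sim B_r/\bar\delta$ whenever $B_r\to\infty$ and $\bar\delta\Lambda/B_r\to0$. Without caches, $\Lambda=K$ and $B_r=(r+1)K^{1/(r+1)}$.

## III. Optimality of Delivery Phase

This section proves the converse parts of Theorems 1–4. All four follow from one inequality for a single phase. For $k\notin\mathcal J$, define

$$
\alpha_s(k|\mathcal J)=H\big(W_k\mid W_{\mathcal J},Z^{(s)}_{\mathcal J\cup\{k\}},\Omega_s\big).
$$

This quantity is nonincreasing in $s$ and in $\mathcal J$. The placement gives $\alpha_0(k|\mathcal J)=a_{|\mathcal J|+1}F_k+o(n)$, and Fano's inequality gives $\alpha_{r+1}(k|\mathcal J)=o(n)$.

### A. An inequality for one phase

**Lemma 1.** *Let $1\le m_1\le\dots\le m_K$ be integers with $m_l\le l$. For every phase $s$ and every labeling of the users,*

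$$
\mathbb E\,n_s\ge\sum_{l=1}^Kw_{m_l}\Big(\alpha_{s-1}\big(l\,|\,[l-1]\big)-\alpha_s\big(l\,|\,[m_l-1]\big)\Big)^+ . \tag{2}
$$

The choice $m_l=l$, summed over the phases, gives the genie-aided bound of [5]. The other choices are available because, within a phase, any two sets of $m$ receivers are statistically equivalent. Such equivalence is a standard tool for channels without transmitter state information; see, e.g., [11].

*Proof.* Condition on a value of $\Omega_{s-1}$. The inputs $X_1,\dots,X_{n_s}$ of the phase and the variables $Z_k^{(s-1)}$ are then functions of the files. They are independent of the states $S$ of the phase.

Let $\mathcal E$ contain each slot of the phase independently with probability $\lambda$. For a function $U$ of the files, put

$$
\phi(\lambda|U)=\sum_{i=1}^{n_s}\mathbb E_{\mathcal E}\,H\big(X_i\mid X_{\mathcal E\cap[i-1]},U\big)\in[0,n_s].
$$

Conditioning reduces entropy, so $\phi$ is nonincreasing in $\lambda$ and does not increase when variables are added to $U$. A set $\mathcal A$ of users jointly receives each slot with probability $\lambda=1-\delta^{|\mathcal A|}$. By the chain rule, its outputs $Y_{\mathcal A}$ in this phase satisfy

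$$
H(Y_{\mathcal A}\mid U,S)=\lambda\,\phi(\lambda|U).
$$

Take $\mathcal A_l=[m_l-1]\cup\{l\}$, which has $m_l$ elements. Let $\lambda_l=1/w_{m_l}$, $U_l=(W_{[l-1]},Z^{(s-1)}_{[l]})$ and $I_l=I(W_l;Y_{\mathcal A_l}\mid U_l,S)$. Then

$$
w_{m_l}I_l=\phi(\lambda_l|U_l)-\phi(\lambda_l|U_l,W_l).
$$

We have $\lambda_{l+1}\ge\lambda_l$, and $U_{l+1}$ includes $(U_l,W_l)$. Hence $\phi(\lambda_{l+1}|U_{l+1})\le\phi(\lambda_l|U_l,W_l)$, and the sum telescopes to give $\sum_lw_{m_l}I_l\le n_s$.

Now average over $\Omega_{s-1}$ in the identity

$$
I_l=H(W_l\mid U_l)-H(W_l\mid U_l,Y_{\mathcal A_l},S).
$$

The first term averages to $\alpha_{s-1}(l|[l-1])$. The conditioning in the second includes $W_{[m_l-1]}$ and $Z^{(s)}_{\mathcal A_l}$, so it averages to at most $\alpha_s(l|[m_l-1])$. Since also $I_l\ge0$, (2) follows. ∎

### B. Converse of Theorem 1

Label the users so that $R_1\ge\dots\ge R_K$. The weights in (1) decrease, so $\sum_lw_l\bar p^{\,l}R_l=1$. Take a sequence of schemes achieving this tuple, and pass to a subsequence on which every $\mathbb En_s/n$ and every $\alpha_s(k|\mathcal J)/n$ converges. Call the limits $\tau_s$ and $\tilde\alpha_s(k|\mathcal J)$, and put $A_l^s=\tilde\alpha_s(l|[l-1])$. Then $A_l^0=\bar p^{\,l}R_l$ and $A_l^{r+1}=0$.

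Lemma 1 with $m_l=l$ gives $\tau_s\ge\sum_lw_l(A_l^{s-1}-A_l^s)$. Both sides sum to 1 over $s$. Therefore

$$
\tau_s=\sum_lw_l\big(A_l^{s-1}-A_l^s\big)\quad\text{for every }s. \tag{3}
$$

We show by downward induction on $s$ that $A_l^s=0$ for all $l>r+1-s$. This holds for $s=r+1$. Assume it for some $s\ge1$, and put $u=r+1-s$.

Fix $k>u$. Apply Lemma 1 with $m_l=l$ to an ordering that starts with $1,\dots,u,k$, and sum over the phases after $s$:

$$
\sum_{s'>s}\tau_{s'}\ge\sum_{l\le u}w_lA_l^s+w_{u+1}\,\tilde\alpha_s(k|[u]).
$$

By (3) and the induction hypothesis, the left side equals $\sum_{l\le u}w_lA^s_l$. Thus $\tilde\alpha_s(k|[u])=0$ for every $k>u$.

Next apply Lemma 1 to phase $s$, with the original ordering and $m_l=\min(l,u+1)$:

$$
\tau_s\ge\sum_{l\le u}w_l\big(A_l^{s-1}-A_l^s\big)+w_{u+1}\sum_{l>u}A_l^{s-1}.
$$

Comparison with (3) gives $\sum_{l>u}(w_{u+1}-w_l)A_l^{s-1}\le0$. The $w_l$ decrease strictly, so $A_l^{s-1}=0$ for $l>u+1$. This completes the induction. At $s=0$ it says that $R_l=0$ for $l>r+1$. ∎

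### C. Converse of Theorem 2

From now on the files have equal size $F$, and $n/F\to T$. Along a subsequence, let $t_s=\lim\mathbb En_s/F$. Let $a_l^{(s)}$ be the limit of the average of $\alpha_s(k|\mathcal J)/F$ over all pairs with $|\mathcal J|=l-1$. These numbers are nonincreasing in $l$ and $s$, with $a^{(0)}_l=a_l$ and $a_l^{(r+1)}=0$. As in converses for coded caching [12], we average (2) over the labelings. By convexity of the positive part,

$$
t_s\ge\sum_{l=1}^Kw_{m_l}\big(a_l^{(s-1)}-a_{m_l}^{(s)}\big)^+ . \tag{4}
$$

The choice $m_l=l$ shows that

$$
e_s=t_s-\sum_lw_l\big(a_l^{(s-1)}-a_l^{(s)}\big)\ge0,\qquad \sum_se_s=T-T_\infty .
$$

In particular $T_r\ge T_\infty$ for every $r$.

Let $r\le K-2$. In phase $s$, put $l=r+3-s$ and choose $m_l=l-1$, with $m_i=i$ for $i\ne l$. Then (4) gives

$$
e_s\ge w_{l-1}\big(a_l^{(s-1)}-a_{l-1}^{(s)}\big)-w_l\big(a_l^{(s-1)}-a_l^{(s)}\big)
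\ge w_{l-1}\big(\sigma_la_l^{(s-1)}-a_{l-1}^{(s)}\big).
$$

Let $P_l=\sigma_2\cdots\sigma_l$, with $P_1=1$. We have $P_1/w_1=\bar\delta$, and $P_i/w_i\le\sigma_i/w_i\le\bar\delta$ for $i\ge2$. Multiplying by $P_{l-1}/w_{l-1}$ therefore yields

$$
\bar\delta\,e_s\ge P_l\,a_l^{(s-1)}-P_{l-1}\,a_{l-1}^{(s)}.
$$

The sum over $s=1,\dots,r+1$ telescopes to $\bar\delta(T-T_\infty)\ge P_{r+2}\,a_{r+2}$. ∎

### D. Converses of Theorems 3 and 4

Write $a^{(s)}(z)=a^{(s)}_{\lceil z\rceil}$ for $0<z\le K$, and $a^{(s)}(z)=0$ for $z>K$. Let $m(z)$ be a nondecreasing integer-valued function with $1\le m(z)\le\lceil z\rceil$. Using $m_l=m(l-\theta)$ in (4) and integrating over $\theta\in[0,1)$ gives

$$
t_s\ge\int_0^Kw_{m(z)}\big(a^{(s-1)}(z)-a^{(s)}_{m(z)}\big)^+dz. \tag{5}
$$

*Theorem 3.* Take $m(z)=\lceil z/c\rceil$ with $c\ge1$, and put

$$
h_s=\sum_{k=1}^K\frac{a_k^{(s)}}k=\int_0^\infty \frac{a^{(s)}(z)}{\lceil z\rceil}\,dz .
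$$

Since $\bar\delta w_m\ge1/m$, (5) and a change of variables give

$$
\frac{\bar\delta\,t_s}{c}\ge\int_0^\infty\frac{a^{(s-1)}(cz)}{\lceil z\rceil}\,dz-h_s
\ge h_{s-1}-h_s-\int_0^\infty\frac{a^{(s-1)}(z)-a^{(s-1)}(cz)}{z}\,dz .
$$

The function $a^{(s-1)}$ is a nonnegative combination of indicators of intervals $(0,k]$, with total weight $a_1^{(s-1)}\le\bar p$. Each indicator contributes $\ln c$ to the last integral. Summing over the phases, we obtain

$$
\frac{\bar\delta\,T}{\bar p}\ge c\,\big(h-(r+1)\ln c\big),\qquad h=\sum_{k=1}^K\frac{\bar p^{\,k-1}}k\ge1. \tag{6}
$$

The power series $\exp(\sum_{k\le K}x^k/k)$ has nonnegative coefficients and agrees with $1/(1-x)$ through degree $K$. Hence $e^h\ge e^{\bar ph}\ge\kappa$. There are two cases.

- If $h\ge r+1$, choose $\ln c=h/(r+1)-1$. The right side of (6) is then at least $(r+1)\kappa^{1/(r+1)}/e$.
- If $h<r+1$, choose $c=1$, so that the right side is $h$. Let $j\in[r+1]$ be an integer nearest to $h$. Then $z=h/j\in[3/4,3/2]$, and $e^z/z<3$ on this interval. Thus $j\kappa^{1/j}\le he^z/z<3h$.

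In both cases the second term of $\bar T_r$ is at most $3T$. The first satisfies $\Lambda\le T_\infty\le T$. ∎

*Theorem 4.* Partition $(0,\infty)$ into consecutive intervals, closed on the right, of lengths $w_1/w_1,\,w_1/w_2,\dots$. Let $m(z)$ be the index of the interval containing $z$. Each length is at least 1, so $m(z)\le\lceil z\rceil$. By (5),

$$
t_1\ge\int_0^Kw_{m(z)}\,a^{(0)}(z)\,dz-w_1\sum_{m=1}^Ka_m^{(1)}.
$$

Inequality (4) with all $m_l=1$ gives $t_2\ge w_1\sum_ma_m^{(1)}$. Adding the two bounds,

$$
T_1-\Lambda\ge\int_0^K\big(w_{m(z)}-1\big)\,\bar p^{\,\lceil z\rceil}\,dz .
$$

By dominated convergence, the right side tends to $\sum_{m\ge1}(w_m-1)w_1/w_m=\sum_{m\ge1}\delta^m/\bar\delta=\delta/\bar\delta^{\,2}$. ∎

## IV. Achievability

We first put the phases of the GGT algorithm in a form that uses feedback only at their ends. We then combine them with phases of plain repetition, which make more progress per round. All schemes in this section are linear.

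### A. GGT algorithm revisited

A *load* is a family of blocks $V_{\mathcal J}$ of packets known to the server, one for each nonempty $\mathcal J\subseteq[K]$. Block $V_{\mathcal J}$ has length $(y_{|\mathcal J|}+o(1))F$ and must reach every user in $\mathcal J$. Its packets have *order* $|\mathcal J|$, as in [5], [7]. The *profile* of the load is the nonincreasing sequence

$$
d_k=\sum_j\binom{K-k}{j-1}y_j,\qquad k\in[K].
$$

It counts, in units of $F$, the packets wanted by user $k$ and by none of the users $1,\dots,k-1$. The total size of the load is thus $\sum_kd_k$.

The initial load is that of [1], [2]. Block $V_{\mathcal J}$ is the zero-padded sum, over $k\in\mathcal J$, of the part of $W_k$ cached exactly by $\mathcal J\setminus\{k\}$. Delivering it lets every user decode. It has $y_j=\mu_j/\binom{K-1}{j-1}$ and $d_k=a_k$.

**Lemma 2.** *The following phases are possible with vanishing error probability. Durations are in units of $F$, up to $o(1)$. "Reduces" means that, after one round of feedback, it suffices to deliver a new load.*

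*(a) A final phase delivers the load in time $\sum_kd_k/\bar\delta$.*

*(b) For each integer $u\ge1$, a repetition phase of duration $u\sum_kd_k$ reduces the load to one with profile $d'_k=\delta^{uk}d_k$.*

*(c) A coded phase of duration $\sum_kw_k(d_k-d'_k)$ reduces the load to one whose profile satisfies $d'_K=0$ and*

$$
d'_k\le(K-k)\,\sigma_{k+1}\,d_{k+1},\qquad k<K. \tag{7}
$$

*Proof.* We use uniformly random linear combinations. An $(m+i)\times m$ random matrix over $\mathbb F_q$ has rank $m$ with probability at least $1-q^{-i}$. All packet counts below obey the law of large numbers, so margins of $o(F)$ packets make every decoding step succeed with probability tending to 1. The coefficients can be fixed afterwards by averaging.

For (a), send $(y_{|\mathcal J|}/\bar\delta+o(1))F$ random combinations of each $V_{\mathcal J}$.

Parts (b) and (c) share a pooling step. Each packet sent is computed from one block $V_{\mathcal I}$. Feedback reveals the set $\mathcal R$ of users that received it. The server either discards the packet or puts it in the pool indexed by $\mathcal I\cup\mathcal R$. By symmetry, every member of $\mathcal J$ lacks $(y'_{|\mathcal J|}+o(1))F$ packets of pool $\mathcal J$, for some constants $y'_j$. Let $V'_{\mathcal J}$ consist of that many random combinations of the pool. A member of $\mathcal J$ that learns $V'_{\mathcal J}$ recovers the whole pool. The new profile entry $d'_k$ counts the pooled packets with

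$$
k\in\mathcal I,\qquad\mathcal I\cap[k-1]=\emptyset,\qquad\mathcal R\cap[k]=\emptyset. \tag{8}
$$

For (b), send every packet of the load $u$ times. Let $\mathcal R$ be the set of users that receive at least one copy, and discard nothing. Then (8) gives $d'_k=\delta^{uk}d_k$.

For (c), send $(w_{K-j+1}y_j+o(1))F$ random combinations of each block $V_{\mathcal I}$ of order $j$. Discard those with $\mathcal R\subseteq\mathcal I$. Once the new load is delivered, user $k\in\mathcal I$ knows every combination received by itself or by a user outside $\mathcal I$. These form a fraction $1-\delta^{K-j+1}$ of those sent, which suffices to decode $V_{\mathcal I}$. By (8),

$$
d'_k=\sum_j\binom{K-k}{j-1}y_j\,w_{K-j+1}\big(\delta^k-\delta^{K-j+1}\big). \tag{9}
$$

It follows that $w_k(d_k-d'_k)=\sum_j\binom{K-k}{j-1}y_jw_{K-j+1}$. The sum of these quantities over $k$ is $\sum_j\binom Kjy_jw_{K-j+1}$, which is the duration.

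Only terms with $i=K-k-j+1\ge1$ contribute to (9), so $d'_K=0$. For those terms,

$$
\binom{K-k}{j-1}=\frac{K-k}{i}\binom{K-k-1}{j-1},\qquad
\delta^k-\delta^{k+i}\le i\,\bar\delta\,\delta^k,\qquad w_{k+i}\le w_{k+1}.
$$

Substitution in (9) proves (7). ∎

### B. Proposed delivery schemes

Schemes for different loads can share their feedback: concatenate their $s$-th phases for each $s$. The durations add, and the number of rounds is the largest used by any one of them.

*Theorem 2.* Use $r\le K-1$ coded phases and a final phase. Let $d$ be the profile before the final phase. By Lemma 2, the total time is

$$
\sum_kw_k(a_k-d_k)+w_1\sum_kd_k=T_\infty+\sum_{k\ge2}(w_1-w_k)d_k,
$$

and $d_k=0$ for $k>K-r$. For $r=K-1$ the total is $T_\infty$. For $r\le K-2$, iterating (7) gives

$$
d_2\le\frac{(K-2)!}{(K-2-r)!}\,\sigma_3\cdots\sigma_{r+2}\,a_{r+2}.
$$

Also $w_1-w_2=\sigma_2/\bar\delta$, and $w_1-w_k\le\delta/\bar\delta\le2\sigma_2/\bar\delta$ for $k\ge3$. The excess over $T_\infty$ is therefore at most $(2K-2r-3)\,\sigma_2d_2/\bar\delta$, as required. ∎

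*Theorem 1.* Sort the rates in decreasing order and put $R_{K+1}=0$. Split the files into layers, where layer $i$ contains $(R_i-R_{i+1})n+O(1)$ packets of each of $W_1,\dots,W_i$. Only layers with $i\le r+1$ are needed. Layer $i$ is a symmetric $i$-user problem with the same limiting placement fractions. The preceding scheme delivers it with $i-1\le r$ rounds. With shared feedback, the total length divided by $n$ tends to

$$
\sum_i(R_i-R_{i+1})\sum_{k\le i}w_k\bar p^{\,k}=\sum_kw_k\bar p^{\,k}R_k=1. \qquad∎
$$

*Theorem 4.* A repetition phase with $u=1$ and a final phase take time $\Lambda+\sum_k\delta^ka_k/\bar\delta\le\Lambda+\delta/\bar\delta^{\,2}$. ∎

For the remaining two theorems, we choose the numbers of repetitions so that the load shrinks geometrically.

**Lemma 3.** *For every integer $j\ge1$, a load of total size $L=\sum_kd_k>0$ can be delivered with $j-1$ rounds in time at most*

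$$
L+\frac{j\,d_1}{\bar\delta}\Big(\frac L{d_1}\Big)^{1/j}.
$$

*Proof.* Put $\rho=(L/d_1)^{1/j}\ge1$ and $L_u=\sum_k\delta^{uk}d_k$. For $u\ge1$ we have $1-\delta^u\ge u\bar\delta\delta^{u-1}$, and so

$$
uL_u\le\frac{u\,d_1\delta^u}{1-\delta^u}\le\frac{d_1}{\bar\delta}. \tag{10}
$$

Let $u_s$ be the least integer $u\ge0$ with $L_u\le L\rho^{-s}$. In phase $s<j$, use $u_s-u_{s-1}$ repetitions, skipping the phase if this number is zero. The duration is $(u_s-u_{s-1})L_{u_{s-1}}$.

For a nonempty phase, minimality of $u_s$ gives $L_{u_{s-1}}\le L\rho^{1-s}<\rho L_{u_s-1}$. Hence $(u_s-1)L_{u_{s-1}}\le\rho d_1/\bar\delta$ by (10). The first nonempty repetition phase therefore lasts at most $L+\rho d_1/\bar\delta$. Each later one has $u_{s-1}\ge1$ and lasts at most $\rho d_1/\bar\delta$. The final phase lasts at most $L\rho^{1-j}/\bar\delta=\rho d_1/\bar\delta$. ∎

*Theorems 3 and 5.* The initial load has $L=\Lambda$ and $d_1=\bar p$. Lemma 3 with the best $j\le r+1$ gives $T_r\le\bar T_r$. The blocks of order $i$ alone form a load with $L=\mu_iK/i$ and $d_1=\mu_i$. Applying Lemma 3 to each order separately, with $j=r+1$ and shared feedback, gives $T_r^{\rm lin}\le\Lambda+B_r/\bar\delta$. ∎

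## V. Numerical Examples

The table lists the optimal delivery times for $K=3$, computed from Corollary 1.

| Placement | $\delta$ | $T_0$ | $T_1$ | $T_2=T_\infty$ |
|---|---|---|---|---|
| no cache | 0.2 | 3.750 | 3.306 | 3.300 |
| no cache | 0.6 | 7.500 | 5.510 | 5.338 |
| no cache | 0.9 | 30.000 | 20.369 | 18.953 |
| decentralized, $p=1/3$ | 0.6 | 3.519 | 2.790 | 2.739 |
| centralized, $p=1/3$ | 0.6 | 2.500 | 2.188 | 2.188 |

The first round gives most of the gain in every row. Only the centralized caches make the second round unnecessary.

For many users without caches and $\delta=0.6$, Theorem 4 gives $T_1=K+3.75+o(1)$. By comparison, $T_0=2.5K$ and $T_\infty\approx K+2.69$. At a fixed erasure probability, all rounds after the first together save only a bounded amount of time.

The situation changes when each packet reaches few users. For $p=0$ and $\bar\delta=1/K$, Theorem 5 gives $T_1^{\rm lin}\sim2K^{3/2}$ and $T_2^{\rm lin}\sim3K^{4/3}$. Here $T_0=K^2$, while $T_\infty$ is of order $K\ln K$. Each added round lowers the exponent, and by Theorem 3 nonlinear codes have the same exponents.

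## VI. Conclusions

We studied the symmetric cache-enabled BPEC with distinct requests and a limited number of feedback rounds. The number of phases in the GGT algorithm is forced by the channel: under decentralized placement, no code attains the optimal symmetric rate with fewer than $K$ phases. Centralized placement removes exactly $KM/N$ of them. Approximate optimality is much cheaper, since under decentralized placement $\lfloor\ln\kappa\rfloor$ rounds always come within a factor of 4.

We have not determined the exact value of $T_r$ for $K\ge4$ when $r$ is positive and below the threshold of Corollary 1. We also do not know whether the leading constant of Theorem 5 holds for nonlinear codes.

## Appendix: Elements of Proofs

We prove the lower bound of Theorem 5. Identify a linear function of the requested files with the span of its components in the space $\mathcal V$ of linear forms. Dimensions are normalized so that one packet has dimension 1. Given the states, entropy then equals dimension.

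### A. Orders of packets in an arbitrary linear scheme

Fix the placement pattern and the states up to the end of some phase. Let $Z_k$ be the subspace known to user $k$, and put

$$
G_k=W_k+Z_k,\qquad\varphi(U)=\sum_{k=1}^K\dim(G_k\cap U).
$$

The function $\varphi$ is supermodular: $\varphi(U+U')+\varphi(U\cap U')\ge\varphi(U)+\varphi(U')$. Its Harder–Narasimhan filtration [13], [14] extends the notion of packet order to any linear scheme. We prove the properties that we need, starting with a comparison principle in the style of Topkis [15].

**Lemma 4.** *Let $\psi_1,\psi_2$ be supermodular functions on the subspaces of $\mathcal V$. Each has a largest maximizer. If $\psi_2-\psi_1$ is nondecreasing, the largest maximizer of $\psi_2$ contains that of $\psi_1$.*

*Proof.* Suppose that $\psi_2-\psi_1$ is nondecreasing and that $U_i$ maximizes $\psi_i$. Then

$$
\psi_2(U_1+U_2)-\psi_2(U_2)\ge\psi_1(U_1+U_2)-\psi_1(U_2)\ge\psi_1(U_1)-\psi_1(U_1\cap U_2)\ge0 .
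$$

So $U_1+U_2$ maximizes $\psi_2$. The case $\psi_1=\psi_2$ gives the first claim, and the general case gives the second. ∎

For $x>0$, let $U_x$ be the largest maximizer of $\varphi(U)-x\dim U$. It plays the role of the span of the packets of order at least $x$. By Lemma 4, $U_x$ decreases with $x$. It is $0$ for $x>K$. It is $\mathcal V$ for $x\le1$, because the $G_k$ span $\mathcal V$.

By continuity of the objective in $x$, both one-sided limits of $U_x$ at $z$ are maximizers at $z$. In particular, the left limit is $U_z$. Write $U_{z+}$ for the right limit, and define

$$
g_C(z)=\dim(C\cap U_z)-\dim(C\cap U_{z+}).
$$

This is the dimension of the image of $C\cap U_z$ in $U_z/U_{z+}$, so it is nondecreasing in $C$. It vanishes except at finitely many $z\in[1,K]$, and $\sum_zg_C(z)=\dim C$. Finally, put

$$
D(x)=\sum_kH(W_k\mid Z_k,U_x).
$$

This function is nondecreasing and vanishes for $x\le1$.

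**Lemma 5.** *We have $\sum_zz\,g_{\mathcal V}(z)=\sum_k\dim G_k$. For every subspace $C\supseteq U_x$,*

$$
D(x)-\sum_kH(W_k\mid Z_k,C)\le\sum_{z<x}z\,g_C(z). \tag{11}
$$

*Proof.* Supermodularity and the optimality of $U_{z+}$ at $z$ give

$$
\varphi(C\cap U_z)-\varphi(C\cap U_{z+})\le\varphi\big((C\cap U_z)+U_{z+}\big)-\varphi(U_{z+})\le z\,g_C(z).
$$

Equality holds for $C=\mathcal V$, and summing over $z$ proves the first claim. For $C\supseteq U_x$, summing over $z<x$ bounds $\varphi(C)-\varphi(U_x)$ by the right side of (11). The left side of (11) is

$$
\sum_kI(W_k;C\mid Z_k,U_x)\le\sum_kI(G_k;C\mid U_x)=\varphi(C)-\varphi(U_x),
$$

where the equality uses $(G_k+U_x)\cap C=(G_k\cap C)+U_x$. ∎

### B. The effect of one phase

Condition on $\Omega_{s-1}$. Unprimed objects refer to the start of phase $s$, and primed objects to its end. Let $Y_k$ be the subspace received by user $k$ in this phase, so that $G'_k=G_k+Y_k$. Let $Y_0$ be received by a fictitious user with independent erasures. There is no feedback within the phase, so $Y_0,\dots,Y_K$ are i.i.d., with $\mathbb E\dim Y_k\le\bar\delta n_s$.

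The difference $\varphi'-\varphi$ is nondecreasing, because its $k$-th term is the dimension of the image of $G'_k\cap U$ in $G'_k/G_k$. Lemma 4 gives $U_x\subseteq U'_x$.

Any two chains of subspaces have a common adapted basis. We can therefore label the vectors of a basis by pairs $(z,z')$, with $z\le z'$, so that $U_x$ is spanned by those with $z\ge x$ and $U'_y$ by those with $z'\ge y$. Let $\nu(z,z')$ be the dimension carrying the label $(z,z')$. The first claim of Lemma 5 gives

$$
\mathbb E\sum_{z,z'}(z'-z)\,\nu(z,z')=\mathbb E\sum_k(\dim G'_k-\dim G_k)\le K\bar\delta n_s. \tag{12}
$$

**Lemma 6.** *For all $x,y>0$,*

$$
D(x)-\mathbb E\,D'(y+1)\le\mathbb E\sum_{z<x,\;z'\ge y}z\,\nu(z,z')+x\,\bar\delta n_s. \tag{13}
$$

*Proof.* We replace one sample by an independent copy, as in stability arguments from learning theory [16]. Fix $k$. Define $\hat U_y$ like $U'_y$, but with $G'_k$ replaced by $\hat G_k=G_k+Y_0$. The objective defining $\hat U_y$ minus the one defining $U'_{y+1}$ is

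$$
\dim(\hat G_k\cap U)+\big[\dim U-\dim(G'_k\cap U)\big],
$$

which is nondecreasing in $U$. Lemma 4 gives $U'_{y+1}\subseteq\hat U_y$. Consequently,

$$
\mathbb E\,H(W_k\mid Z_k,Y_k,U'_{y+1})\ge\mathbb E\,H(W_k\mid Z_k,Y_k,\hat U_y)=\mathbb E\,H(W_k\mid Z_k,Y_0,U'_y),
$$

where the equality follows by exchanging $Y_0$ and $Y_k$.

Put $C_0=U_x+U'_y$ and $C=C_0+Y_0$. Summing over $k$ gives $\mathbb ED'(y+1)\ge\mathbb E\sum_kH(W_k\mid Z_k,C)$. For $z<x$ we have $g_{C_0}(z)=\sum_{z'\ge y}\nu(z,z')$. The differences $g_C(z)-g_{C_0}(z)$ are nonnegative and sum to at most $\dim Y_0$. Now apply (11) and take expectations. ∎

### C. Proof of the lower bound in Theorem 5

Write $\ell=r+1$ and $B=B_r$. The bound is trivial unless $B>36\ell^2$, so assume this. Put $\eta=B^{-1/2}<1/(6\ell)$ and $A=e\ell/\eta$. Define the decreasing, mutually inverse functions

$$
\beta_j(z)=j\,(K/z)^{1/j},\qquad\xi_j(v)=K\,(j/v)^j .
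$$

Let $D_s$ denote $D$ after phase $s$. We track

$$
\Psi_s=\frac1{KF}\int_A^\infty\mathbb E\,D_s\big(\xi_{\ell-s}(v)\big)\,dv,\qquad 0\le s\le r .
$$

*Initial value.* After placement, each $G_k$ is spanned by coordinates. Let $o(i)$ be the number of the $G_k$ that contain coordinate $i$. For a subspace $U$, let $\mathcal P$ be the set of leading coordinates of its nonzero vectors. The span of $\mathcal P$ has the same dimension as $U$, and every leading coordinate of $U\cap G_k$ lies in $\mathcal P\cap G_k$. Replacing $U$ by the span of $\mathcal P$ therefore cannot lower $\varphi$.

It follows that $U_x$ is spanned by the coordinates with $o(i)\ge x$. Hence $\mathbb ED_0(x)/(KF)\to\sum_{j<x}\mu_j$, and

$$
\Psi_0\to\sum_j\mu_j\big(\beta_\ell(j)-A\big)^+\ge B-A. \tag{14}
$$

*Phases $s\le r$.* Put $j=\ell-s+1\ge2$. For $v\ge A$,

$$
\frac{\xi_{j-1}(v)}{\xi_j(v)}=\frac vj\Big(1-\frac1j\Big)^{j-1}\ge\frac{v}{ej}\ge\frac1\eta .
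$$

Take $x=\xi_j(v)$ and $y=(1-\eta)\xi_{j-1}(v)$. If $x\ge1$, then $y+1\le\xi_{j-1}(v)$. If $x<1$, then $D(x)=0$. In both cases, $D(\xi_j(v))-\mathbb ED'(\xi_{j-1}(v))$ is at most the right side of (13). We integrate this bound over $v\ge A$.

A label $(z,z')$ contributes only when

$$
\beta_{j-1}\Big(\frac{z'}{1-\eta}\Big)\le v<\beta_j(z).
$$

The arithmetic–geometric mean inequality gives $\beta_j(z)\le u/z+\beta_{j-1}(u)$ for every $u>0$. This range of $v$ thus has length at most $z'/((1-\eta)z)$. If it contains some $v\ge A$, then $z<\eta z'/(1-\eta)$, which implies $z'/(1-\eta)\le(z'-z)/(1-2\eta)$. So each label contributes at most $(z'-z)\,\nu(z,z')/(1-2\eta)$ to the integral.

For the last term of (13), we have $\int_A^\infty\xi_j(v)\,dv\le Kj^2/A\le K\ell\eta$. Using (12) and averaging over $\Omega_{s-1}$, we obtain

$$
\Psi_{s-1}-\Psi_s\le\gamma\,\bar\delta\,\frac{\mathbb En_s}F,\qquad\gamma=\frac1{1-2\eta}+\ell\eta . \tag{15}
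$$

*Last phase.* Given $\Omega_r$, the subspaces $Y_0$ and $Y_k$ have the same law. Fano's inequality therefore gives $\mathbb E\sum_kH(W_k\mid Z_k,Y_0)=o(F)$. Apply (11) with $C=U_x+Y_0$. For $z<x$ we have $U_x\subseteq U_{z+}$ and $C\cap U_z=U_x+(Y_0\cap U_z)$, so $g_C(z)=g_{Y_0}(z)$. Thus, uniformly in $x$,

$$
\mathbb E\,D_r(x)\le\mathbb E\sum_{z<x}z\,g_{Y_0}(z)+o(F).
$$

Substitute $x=\xi_1(v)=K/v$. The left side vanishes for $v\ge K$. The integral over $0<v<K$ of the sum on the right is $K\dim Y_0$. Hence

$$
\Psi_r\le\bar\delta\,\frac{\mathbb En_{r+1}}F+o(1). \tag{16}
$$

*Conclusion.* Combining (14)–(16) gives $\gamma\bar\delta\,T_r^{\rm lin}\ge B-e\ell\sqrt B$. Since $1/\gamma\ge1-(\ell+2)\eta$,

$$
\bar\delta\,T_r^{\rm lin}\ge B-(\ell+2+e\ell)\sqrt B\ge B-6\ell\sqrt B. \qquad∎
$$

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

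[2] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, 2015.

[3] C.-C. Wang, "On the capacity of 1-to-K broadcast packet erasure channels with channel output feedback," *IEEE Trans. Inf. Theory*, 2012. Conference version: arXiv:1010.2436.

[4] M. Gatzianas, L. Georgiadis, and L. Tassiulas, "Multiuser broadcast erasure channel with feedback: Capacity and algorithms," *IEEE Trans. Inf. Theory*, 2013.

[5] A. Ghorbel, M. Kobayashi, and S. Yang, "Cache-enabled broadcast packet erasure channels with state feedback," arXiv:1509.02074, 2015.

[6] A. Ghorbel, M. Kobayashi, and S. Yang, "Content delivery in erasure broadcast channels with cache and feedback," arXiv:1602.04630, 2016.

[7] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, 2012.

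[8] J. Zhang and P. Elia, "The synergistic gains of coded caching and delayed feedback," arXiv:1604.06531, 2016.

[9] C.-C. Wang, D. Koutsonikolas, Y. C. Hu, and N. Shroff, "FEC-based AP downlink transmission schemes for multiple flows: Combining the reliability and throughput enhancement of intra- and inter-flow coding," *Performance Evaluation*, vol. 68, 2011.

[10] B. Rassouli, C. Hao, and B. Clerckx, "DoF analysis of the K-user MISO broadcast channel with alternating CSIT," arXiv:1311.6647, 2013.

[11] R. Tandon, S. A. Jafar, S. Shamai, and H. V. Poor, "On the synergistic benefits of alternating CSIT for the MISO BC," arXiv:1208.5071, 2012.

[12] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, 2019.

[13] G. Harder and M. S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves," *Math. Ann.*, 1975.

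[14] H. Randriambololona, "Harder-Narasimhan theory for linear codes," arXiv:1609.00738, 2016.

[15] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, 1978.

[16] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, 2002.
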